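\documentclass{article}
\usepackage{a4wide}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\def\F{{\mathbb F}}
\def\K{{\mathbb K}}
\def\Z{{\mathbb Z}}
\def\NN{{\mathbb N}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\Id{{\mathrm{Id}}}
\newcommand\rd[2]{\lfloor #1\rfloor_{#2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{\bf Multipartite secret sharing with few parts\\ has nearly linear complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
\noindent
In an $m$-partite access structure the $n$ participants form $m$ parts, and
whether a set is qualified depends only on how many members it has in each
part. The standard construction for such a structure has complexity (share size
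divided by secret size) $O(n^{m-1})$. We show that the exponent need not depend
on $m$. First, every $m$-partite access structure is realized by a perfect linear
scheme of complexity $n\cdot O(\log n)^{2m+2}$ with secrets of length
$n^{O(m)}$. This is nearly linear for each fixed $m$, and polynomial for
$m=O(\log n/\log\log n)$. Second, for each fixed $m$ a one-bit secret can be
shared by a perfect non-linear scheme with shares of $n^{2+o(1)}$ bits. Finally,
for each fixed $m$ some $m$-partite structures have Shannon complexity
$\Omega(n^{1-1/m})$, so no exponent below $1$ works for all $m$. If $m$ tends to
infinity and $m=o(\log n/\log\log n)$, then the worst-case Shannon, entropic and
linear complexities are all $n^{1+o(1)}$.
\end{abstract}

\section{Introduction}

In a \emph{secret sharing scheme}, introduced by Blakley \cite{blakley} and
Shamir \cite{shamir}, a dealer hands a share to each of $n$ participants. An
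\emph{access structure} $\Gamma$ is an upward closed family of sets of
participants which contains the full set but not the empty set. Its members are
called \emph{qualified}. The scheme \emph{realizes} $\Gamma$ if the shares of a
qualified set determine the secret, while the shares of any other set are
independent of it. Both requirements are exact throughout, that is, our schemes
are perfect. A scheme is \emph{linear} if the secret and the shares are linear
functions of a uniform random vector over a finite field. The secret may consist
of several field elements; some authors call such schemes multilinear.

The \emph{complexity}, or information ratio, of a scheme is the size of its
largest share divided by the size of the secret. Following \cite{cmp}, we write
$\sigma(\Gamma)$ for the infimum of the complexities of the schemes realizing
$\Gamma$, and $\lambda(\Gamma)$ for the infimum over linear schemes. The
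\emph{Shannon complexity} $\kappa(\Gamma)$ is the best lower bound that follows
from the polymatroid axioms for entropy. Thus
$\kappa(\Gamma)\le\sigma(\Gamma)\le\lambda(\Gamma)$. Csirmaz \cite{csirmaz}
showed that $\kappa(\Gamma)\le n$ always holds and that the order $n/\log n$
occurs. Williamson \cite{williamson} recently reached the order $n$. The known
upper bounds for arbitrary access structures are exponential
\cite{lv,an,nir}.

An access structure is \emph{$m$-partite} if the participants are split into
non-empty parts $N_1,\dots,N_m$, of sizes $n_1,\dots,n_m$, so that membership of
$I$ in $\Gamma$ depends only on the \emph{type}
$(|I\cap N_1|,\dots,|I\cap N_m|)$ of $I$. This is the general form of a rule that
refers only to the roles of the participants, when there are $m$ roles. The
minimal qualified types form an $m$-dimensional staircase.

Work on these structures has concentrated on two cases. One is that of
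\emph{ideal} structures, which have complexity $1$; see \cite{fmp,ctl} and
\cite[Section 2]{cmp}. The other is the bipartite case $m=2$, studied in
\cite{ps,fmpv} and by Csirmaz, Mat\'u\v s and Padr\'o \cite{cmp}. The last paper
computes $\kappa$ for several families of staircases and gives matching linear
schemes for some of them.

For an arbitrary $m$-partite structure the standard construction shares the
secret once for each minimal type, using a conjunction of $m$ threshold schemes.
For fixed $m$ this gives $\lambda(\Gamma)=O(n^{m-1})$. The number of minimal
types can indeed be of this order, and they need not follow any pattern. The
entropy method, on the other hand, cannot prove more than $n$. We are not aware
of an earlier upper bound, for linear or for general schemes, whose exponent is
independent of $m$.

\subsection*{Main results}

We assume $n\ge m\ge2$ throughout. Logarithms are to base $2$.

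a) Theorem \ref{thm:main} in Section \ref{sec:linear} states that every
$m$-partite access structure $\Gamma$ on $n$ participants satisfies
\begin{equation}\label{eq:main}
   \sigma(\Gamma)\le\lambda(\Gamma)\le 512\,m^3\,n\,(2\log n+6)^{2m+2}.
\end{equation}
For fixed $m$ this is within a polylogarithmic factor of the ceiling $n$ of the
entropy method. It is polynomial as long as $m=O(\log n/\log\log n)$. The scheme
works over every finite field of odd characteristic with at least $32mn$
elements. Its secret consists of $n^{O(m)}$ field elements, so for fixed $m$ the
whole scheme has polynomial size. The bound improves on $O(n^{m-1})$ for every
fixed $m\ge3$; it gives nothing new for $m=2$.

b) The proof has two main ingredients. The first is a decomposition theorem,
proved in Section \ref{sec:decomposition}. It reduces an arbitrary monotone
function on a $d$-dimensional grid of side $R$ to at most $4dR(\log R+1)^d$
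weighted thresholds and weighted \emph{slices}. A slice is a partial access
structure in which all prescribed sets have the same weight. The second is Lemma
\ref{lemma:window}. If each part is arranged on a cycle, then a linear scheme
which works only for intervals can be turned into one which works for all sets.
Every share of the new scheme has the relative size of an \emph{average} share of
the old one.

Schemes have been built from monotone formulas over slices since the work of Liu
and Vaikuntanathan \cite{lv}; see also \cite{abnpp}. Our decomposition is a
signed sum rather than a formula, an algebraic tiling in the sense of G\'al
\cite{gal}.

c) Section \ref{sec:short} deals with short secrets. We combine the
decomposition with the conditional disclosure protocol of Liu, Vaikuntanathan
and Wee \cite{lvw}. For fixed $m$ this realizes every $m$-partite structure for a
one-bit secret with shares of $n^{2+o(1)}$ bits. The scheme is not linear. A
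counting argument shows that, for fixed $m\ge3$, some $m$-partite structures
force a share of $\Omega(n^{(m-3)/2})$ bits in every linear scheme. Hence for
large $m$ neither the long secrets in a) nor the non-linearity in c) can be
avoided.

d) In Section \ref{sec:lower} we give, for all $n\ge2^{m+1}$, an $m$-partite
structure with $\kappa(\Gamma)\ge n^{1-1/m}/(m2^m)$. So the exponent $1$ in
(\ref{eq:main}) is the best one valid for all $m$. When $m\to\infty$ and
$m=o(\log n/\log\log n)$, the worst-case values of $\kappa$, $\sigma$ and
$\lambda$ are all $n^{1+o(1)}$. For fixed $m$ a factor $n^{1/m+o(1)}$ remains
between our two bounds. The section ends with some open problems.


\section{Definitions and basic tools}\label{sec:tools}

A linear scheme on a set $P$ of participants is given by a finite dimensional
vector space $V$ over a finite field $\F$, a linear map $\pi_0$ from $V$ onto
$\F^D$, and linear maps $\pi_p:V\to\F^{d_p}$ for $p\in P$. To share $s\in\F^D$,
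the dealer picks a uniform $v\in V$ with $\pi_0v=s$ and gives $\pi_pv$ to $p$.
The complexity is at most $\max_p d_p/D$. For $I\subseteq P$ put
$$
   K_I=\{v\in V:\ \pi_pv=0\mbox{ for all }p\in I\}.
$$
Then $I$ \emph{recovers the secret} if $\pi_0K_I=0$, and $I$ \emph{has no
information} if $\pi_0K_I=\F^D$.

In intermediate steps we prescribe the behavior of only some of the sets. Let
$\X$ and $\Y$ be non-empty families of subsets of $P$. The members of $\X$ should
recover the secret, and those of $\Y$ should have no information. By an
\emph{array} we mean a function from $\X\times\Y$ to the $D\times D$ matrices
over $\F$. It is \emph{scalar} if $D=1$.

\begin{definition}\label{def:cost}
Let $c:P\to\NN=\{0,1,\dots\}$. The array $\Phi$ \emph{has cost} $c$ if there are
$D\times c(p)D$ matrices $A_p(X)$ and $c(p)D\times D$ matrices $B_p(Y)$ such that
$$
   \Phi(X,Y)=\sum_{p\in X\setminus Y}A_p(X)\,B_p(Y)
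   \qquad\mbox{for all }X\in\X,\ Y\in\Y.
$$
\end{definition}

The following rules are immediate from the definition.
\begin{itemize}
\item[(C1)] Arrays of cost $c$ and $c'$ have a sum of cost $c+c'$. An array of
cost $c$ also has every larger cost.
\item[(C2)] The cost is preserved when $\Phi(X,Y)$ is multiplied from the left by
a $D\times D$ matrix depending only on $X$, and from the right by one depending
only on $Y$.
\item[(C3)] The cost is preserved when $\Phi$ is extended by zero to larger
families.
\item[(C4)] A diagonal array has cost $c$ if each diagonal entry is a scalar
array of cost $c$.
\end{itemize}

The next lemma is the canonical span program of Karchmer and Wigderson \cite{kw}
(see also \cite{gal}), written for vector secrets.

\begin{lemma}\label{lemma:scheme}
Suppose the constant array $\Id_D$ has cost $c$. Then there is a linear scheme
with secrets in $\F^D$ and $d_p=c(p)D$ in which every $X\in\X$ recovers the
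secret and every $Y\in\Y$ has no information.
\end{lemma}
\begin{proof}
Let $V$ consist of the tuples $(s,(v_p)_{p\in P})$, where $s\in\F^D$ and
$v_p\in\F^{c(p)D}$, such that
$$
   s=\sum_{p\in X}A_p(X)\,v_p\qquad\mbox{for all }X\in\X.
$$
Let $\pi_0$ and $\pi_p$ be the coordinate projections. By these equations every
$X\in\X$ recovers the secret. Given $Y\in\Y$ and $s\in\F^D$, put $v_p=0$ for
$p\in Y$ and $v_p=B_p(Y)s$ otherwise. By assumption this tuple is in $V$, and so
in $K_Y$. Thus $\pi_0K_Y=\F^D$. In particular $\pi_0$ is onto.
\end{proof}

All arrays of small cost will be derived from two interpolation formulas. The
first one corresponds to Shamir's scheme for weighted thresholds. For
$w:P\to\NN$ and $Z\subseteq P$ write $w(Z)=\sum_{p\in Z}w(p)$.

\begin{lemma}\label{lemma:interpolation}
Let $w:P\to\NN$, and assume $|\F|\ge4w(P)$. Suppose that $w(X)=a$ for all
$X\in\X$ and $w(Y)=b$ for all $Y\in\Y$.
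\begin{itemize}
\item[\upshape a)] If $a>b$, then the scalar array $1$ has cost $w$.
\item[\upshape b)] Let $z_p\in\F\setminus\{0\}$ for $p\in P$, with $z_p=1$
whenever $w(p)=0$, and let $\chi(Z)=\prod_{p\in Z}z_p$. If $a=b$, then the scalar
array $\chi(X)-\chi(Y)$ has cost $2w$.
\end{itemize}
\end{lemma}
\begin{proof}
In both cases we choose pairwise disjoint sets $S_p\subseteq\F\setminus\{0\}$ and
put
$$
   Q_Z(t)=\prod_{p\in Z}\ \prod_{\alpha\in S_p}(t-\alpha).
$$
Note that $Q_Y$ vanishes on $S_p$ for $p\in Y$.

a) Take $|S_p|=w(p)$. The polynomial $t^{a-b-1}Q_Y(t)$ is monic of degree $a-1$.
Interpolate it at the $a$ roots of $Q_X$ and compare the coefficients of
$t^{a-1}$. This gives
$$
   1=\sum_{p\in X\setminus Y}\ \sum_{\alpha\in S_p}
       \frac{\alpha^{a-b-1}}{Q'_X(\alpha)}\cdot Q_Y(\alpha),
$$
which has the required form.

b) Take $|S_p|=2w(p)$, with the product of the elements of $S_p$ equal to $z_p$.
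Such sets can be chosen greedily in pairs $\{\alpha,z/\alpha\}$, where $z=z_p$
for one pair of $S_p$ and $z=1$ for the others. Indeed, before each step at most
$2w(P)-2$ elements are in use. They exclude at most $4w(P)-4$ values of $\alpha$,
and the conditions $\alpha\ne0$ and $\alpha^2\ne z$ exclude at most three more.

Now $Q_Z(0)=\chi(Z)$. The polynomial $Q_Y-Q_X$ has degree less than $2a$.
Interpolating it at the $2a$ roots of $Q_X$ and substituting $t=0$, we get
\[
   \chi(X)-\chi(Y)=\sum_{p\in X\setminus Y}\ \sum_{\alpha\in S_p}
       \frac{\chi(X)}{\alpha\,Q'_X(\alpha)}\cdot Q_Y(\alpha).\qedhere
\]
\end{proof}


\section{Decomposing a staircase into slices}\label{sec:decomposition}

Let $d,L\ge1$ and $R=2^L$, and let $\Omega=\{0,1,\dots,R-1\}^d$ be ordered
coordinatewise. In this section the participants are the pairs $(k,i)$ with
$1\le k\le d$ and $1\le i<R$. Those with the same $k$ form a \emph{chain}. A point
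$x\in\Omega$ is identified with the set $\{(k,i):i\le x_k\}$, and no other sets
are considered.

For $0\le j\le L$ let $\rd aj$ be the integer $a$ rounded down to a multiple of
$2^j$. A \emph{resolution} is a vector $\ell\in\{0,\dots,L\}^d$. The
\emph{rounding} of $x\in\Omega$ at resolution $\ell$ is
$$
   x^\ell=\big(\rd{x_1}{\ell_1},\dots,\rd{x_d}{\ell_d}\big).
$$
Give the participant $(k,i)$ the weight $w_\ell(k,i)=2^{\ell_k}$ if $2^{\ell_k}$
divides $i$, and the weight $0$ otherwise. Then $w_\ell(x)$ is the sum of the
coordinates of $x^\ell$. At every resolution each chain has total weight less
than $R$.

\begin{definition}
Let $\X,\Y\subseteq\Omega$ be non-empty. We call $\X\times\Y$
\begin{itemize}
\item[a)] a \emph{threshold rectangle} at resolution $\ell$ if $w_\ell$ is
constant on $\X$ and on $\Y$, and its value on $\X$ is the larger one;
\item[b)] a \emph{slice rectangle} at resolution $\ell$ if $w_\ell$ is constant
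on $\X\cup\Y$, and $x^\ell\ne y^\ell$ for all $x\in\X$ and $y\in\Y$.
\end{itemize}
\end{definition}

The idea behind the decomposition is the following. To show that $x_k<y_k$ it is
enough to name a binary position where their digits are $0$ and $1$, and to check
that all higher digits agree. The position has only $L$ possible values. The
agreement of the higher digits is expensive to check, so we check only that the
\emph{sums} of the rounded coordinates agree. A pair which passes this weaker
test although $x\not\le y$ has different roundings of equal weight, and such
pairs make up slice rectangles. A telescoping sum ensures that every pair is
counted exactly once.

\begin{theorem}\label{thm:decomposition}
Let $F:\Omega\to\{0,1\}$ be monotone and not constant. There are
$T\le4dR(L+1)^d$ rectangles $\X_i\times\Y_i\subseteq F^{-1}(1)\times F^{-1}(0)$,
each of them a threshold or a slice rectangle at some resolution, and signs
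$\varepsilon_i=\pm1$, such that
\begin{equation}\label{eq:tiling}
   \sum_{i:\ x\in\X_i,\ y\in\Y_i}\varepsilon_i=1
   \qquad\mbox{whenever }F(x)=1\mbox{ and }F(y)=0.
\end{equation}
\end{theorem}
\begin{proof}
All expressions below are functions of a pair
$(x,y)\in F^{-1}(1)\times F^{-1}(0)$ with values in $\Z[t,t^{-1}]$. For
$1\le k\le d$ and $0\le j\le L$ put
$$
   e_{k,j}=t^{\,\rd{y_k}j-\rd{x_k}j}.
$$
For $0\le j<L$ consider the binary digits of $x_k$ and $y_k$ of place value
$2^j$. Let $u_{k,j}$ be the indicator that they are $0$ and $1$, respectively, and
let $v_{k,j}$ be the indicator that they are $1$ and $0$. If the two digits agree,
then $e_{k,j+1}=e_{k,j}$. Since $e_{k,L}=1$, we have
$$
   1=e_{k,0}+\sum_{j<L}(u_{k,j}+v_{k,j})(e_{k,j+1}-e_{k,j})=G_k+H_k,
$$
where
\begin{align*}
  G_k&=e_{k,0}+\sum_{j<L}u_{k,j}\,e_{k,j+1},\\
  H_k&=\sum_{j<L}\big(v_{k,j}\,e_{k,j+1}-u_{k,j}\,e_{k,j}-v_{k,j}\,e_{k,j}\big).
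\end{align*}
Consequently
\begin{equation}\label{eq:expand}
   1=G_1\cdots G_d+\sum_{k=1}^d G_1\cdots G_{k-1}\,H_k\,e_{k+1,L}\cdots e_{d,L}.
\end{equation}
Multiply out the right hand side. The number of terms is
$$
   (L+1)^d+3L\sum_{k=1}^d(L+1)^{k-1}<4(L+1)^d.
$$
Each term contains exactly one factor $e_{k,\ell_k}$ for every $k$, and this
defines a resolution $\ell$. Its other factors prescribe some digits of $x$ and
some digits of $y$. Thus the term has the form
$$
   \pm\,a(x)\,b(y)\,t^{\,w_\ell(y)-w_\ell(x)},
$$
where $a$ and $b$ take the values $0$ and $1$. Its coefficient of $t^0$ is, up to
the sign, the sum over $0\le s<dR$ of the indicators of the rectangles
\begin{equation}\label{eq:rectangle}
  \{x\in F^{-1}(1):a(x)=1,\ w_\ell(x)=s\}\times
  \{y\in F^{-1}(0):b(y)=1,\ w_\ell(y)=s\}.
\end{equation}
Take all non-empty rectangles obtained in this way, each with the sign of its
term. Comparing the coefficients of $t^0$ in (\ref{eq:expand}) gives
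(\ref{eq:tiling}). It remains to check the kind of each rectangle
(\ref{eq:rectangle}). There are three cases.

\emph{The term comes from $G_1\cdots G_d$.} Suppose that $x^\ell=y^\ell$ for some
pair in the rectangle, and fix $k$. If the factor taken from $G_k$ is $e_{k,0}$,
then $x_k=y_k$. If it is $u_{k,j}e_{k,j+1}$, then $x_k$ and $y_k$ have the same
digits above position $j$, and the digits $0$ and $1$ at position $j$, so
$x_k<y_k$. Hence $x\le y$, which contradicts $F(x)=1$ and $F(y)=0$. This is a
slice rectangle at resolution $\ell$.

\emph{The factor taken from $H_k$ is $-u_{k,j}e_{k,j}$ or $-v_{k,j}e_{k,j}$.}
Then $\ell_k=j$, and $x_k$ and $y_k$ differ at position $j$. So
$x^\ell\ne y^\ell$, and this is again a slice rectangle at resolution $\ell$.

\emph{The factor taken from $H_k$ is $v_{k,j}e_{k,j+1}$.} Then $\ell_k=j+1$. Let
$\ell'$ be obtained from $\ell$ by changing $\ell_k$ to $j$. On the rectangle we
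have $w_{\ell'}(x)=s+2^j$ and $w_{\ell'}(y)=s$. This is a threshold rectangle at
resolution $\ell'$.
\end{proof}

Threshold rectangles are covered by Lemma \ref{lemma:interpolation} a). For slice
rectangles we use part b) in the following form.

\begin{lemma}\label{lemma:product}
Assume $|\F|\ge4dR$. Let $\X,\Y\subseteq\Omega$ be non-empty, with $w_\ell$
constant on $\X\cup\Y$. Let $\chi(x)=\prod_k\chi_k(\rd{x_k}{\ell_k})$, where the
$\chi_k$ are arbitrary functions with values in $\F\setminus\{0\}$. Then the
scalar array $\chi(x)-\chi(y)$ has cost $2w_\ell$.
\end{lemma}
\begin{proof}
For a participant $p=(k,i)$ of positive weight put
$z_p=\chi_k(i)/\chi_k(i-2^{\ell_k})$, and put $z_p=1$ for all other participants.
Then $\chi(x)=\chi(0)\prod_{p\in x}z_p$. Since the total weight is less than $dR$,
Lemma \ref{lemma:interpolation} b) applies.
\end{proof}


\section{Linear multipartite schemes}\label{sec:linear}

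The construction has three steps. We first realize slice rectangles, which gives
a scheme on chains. Next we show how to pass from intervals of a cycle to
arbitrary sets. Finally we treat an interval as a pair of chains.

\subsection{Slices and chains}

Keep the notation of Section \ref{sec:decomposition}. Let $\beta=dL$ be the
number of binary digits of a point of $\Omega$, and assume $\beta\ge2$. Put
$$
   b=\lceil\log\beta\rceil,\qquad e=\lceil\beta/b\rceil,\qquad
   q=4^b,\qquad D=q^e.
$$
Then $q<4\beta^2$, and $D<4\beta^2R^{2d}$ because $be<\beta+b$.

Long secrets are known to help for slices \cite{aarv,aa,abfnp}. The schemes in
those papers have exponentially long secrets, and the bounds given there grow
with the common size of the sets, so we need a different one. It adapts an idea
from amortized branching programs: a fixed table is read at all translates of the
input \cite{potechin}. As in the work of Cook and Mertz \cite{cm}, a low-degree
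extension of the table keeps the number of translates polynomial.

\begin{lemma}\label{lemma:slice}
Let $\F$ have odd characteristic and $|\F|\ge4dR$. On every threshold or slice
rectangle at resolution $\ell$ the constant array $\Id_D$ has cost
$16\beta^2w_\ell$.
\end{lemma}
\begin{proof}
For a threshold rectangle use Lemma \ref{lemma:interpolation} a) and (C4). So let
$\X\times\Y$ be a slice rectangle.

Let $\K$ be the field with $q$ elements, and let $\K_0$ be its subfield with
$2^b$ elements. Since $be\ge\beta$, there is an injective $\F_2$-linear map from
$\F_2^\beta$ to $\K_0^e$. Let $\xi(x)$ be the image of the string of binary digits
of $x^\ell$. By linearity,
\begin{equation}\label{eq:additive}
   \xi(x)=\sum_k\xi_k\big(\rd{x_k}{\ell_k}\big)
\end{equation}
for suitable functions $\xi_k$. The sets $\xi(\X)$ and $\xi(\Y)$ are disjoint.
Hence there is a polynomial $g$ in $e$ variables, of degree less than $2^b$ in
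each, which is $0$ on $\xi(\X)$ and $1$ on $\xi(\Y)$. As $e\le2^b$, the total
degree of $g$ is at most $2^b(2^b-1)\le q-2$. The values of a univariate
polynomial of degree at most $q-2$ sum to zero over $\K$. Since $\K$ has
characteristic $2$, it follows that
\begin{equation}\label{eq:line}
   g(u)=\sum_{c\in\K\setminus\{0\}}g(u+c\tau)\qquad\mbox{for all }u,\tau\in\K^e.
\end{equation}

Fix a homomorphism $\psi$ from the additive group of $\K$ to
$\{1,-1\}\subseteq\F$ with $\psi(1)=-1$. Index the rows and columns of $D\times D$
matrices over $\F$ by the points $\tau\in\K^e$. Let $U(u)$ be the permutation
matrix of the involution $\tau\mapsto\tau+u$. For $c\ne0$ let $Z_c$ be the
diagonal matrix with entries $\psi(g(c\tau))$. Then $U(u/c)\,Z_c\,U(u/c)$ is
diagonal with entries $\psi(g(u+c\tau))$. By (\ref{eq:line}),
$$
   \Psi(x):=\prod_{c\ne0}U(\xi(x)/c)\,Z_c\,U(\xi(x)/c)
           =\psi\big(g(\xi(x))\big)\,\Id_D,
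$$
where the product is taken in some fixed order. Thus $\Psi(x)-\Psi(y)=2\,\Id_D$ on
$\X\times\Y$.

Now replace $x$ by $y$ in the $2(q-1)$ permutation matrices of $\Psi(x)$, one at a
time, from right to left. This writes $\Psi(x)-\Psi(y)$ as a sum of $2(q-1)$ arrays
of the form
\begin{equation}\label{eq:hybrid}
   A(x)\,\big(U(\xi(x)/c)-U(\xi(y)/c)\big)\,B(y).
\end{equation}
The matrices $U(u)$ form the regular representation of an elementary abelian
$2$-group, and $\F$ has odd characteristic. So they are simultaneously
diagonalizable over $\F$, and the diagonal entries are $\eta(u)$, where $\eta$
runs over the homomorphisms $\K^e\to\{1,-1\}$. By (\ref{eq:additive}), each
function $x\mapsto\eta(\xi(x)/c)$ is of the kind considered in Lemma
\ref{lemma:product}. By that lemma, (C4) and (C2), each array (\ref{eq:hybrid}) has
cost $2w_\ell$. Therefore $2\,\Id_D$, and with it $\Id_D$, has cost
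$4(q-1)w_\ell\le16\beta^2w_\ell$.
\end{proof}

\begin{corollary}\label{corr:chains}
Let $\F$ and $D$ be as in Lemma \ref{lemma:slice}, and let $F:\Omega\to\{0,1\}$ be
monotone and not constant. There is a linear scheme with secrets in $\F^D$ in which
$x\in\Omega$ recovers the secret if $F(x)=1$ and has no information if $F(x)=0$.
The shares on each chain have total dimension less than $CD$, where
$$
   C=64\,d^3L^2(L+1)^dR^2.
$$
\end{corollary}
\begin{proof}
Take the rectangles of Theorem \ref{thm:decomposition}. Extend the array
$\varepsilon_i\,\Id_D$ on $\X_i\times\Y_i$ by zero to
$F^{-1}(1)\times F^{-1}(0)$. By (\ref{eq:tiling}) these arrays add up to $\Id_D$.
There are at most $4dR(L+1)^d$ of them. By Lemma \ref{lemma:slice} each has a
cost whose sum over any one chain is less than $16\beta^2R$. Apply Lemma
\ref{lemma:scheme}.
\end{proof}

\subsection{From intervals to arbitrary sets}

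A chain can be simulated by a part in an obvious way: distribute the share of
$(k,i)$ by an $i$-out-of-$n_k$ threshold scheme. Every participant then pays for
the whole chain, which gives complexity about $n^2$. The next lemma replaces this
total by an average.

Consider $m$ cycles of \emph{positions} $(k,j)$, where $1\le k\le m$ and
$j\in\Z_M$. For $\theta\in\Z_M^m$ and $z\in\{0,\dots,M\}^m$, the set
$$
   W(\theta,z)=\{(k,\theta_k+j):\ 1\le k\le m,\ 0\le j<z_k\}
$$
is called a \emph{window of size $z$}.

\begin{lemma}\label{lemma:window}
Assume $|\F|\ge2M$. Suppose a linear scheme on the positions has secrets in
$\F^D$, and the shares on each cycle have total dimension at most $SD$. Then there
is a linear scheme on $m$ parts of $M$ participants each, with secrets of
dimension $DM^m$ and complexity at most $S/M$, such that for every $z$:
\begin{itemize}
\item[\upshape a)] if all windows of size $z$ recover the secret, then so does
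every set of type $z$;
\item[\upshape b)] if all windows of size $z$ have no information, then the same
holds for every set of type $z$.
\end{itemize}
\end{lemma}
\begin{proof}
Let the given scheme consist of $V$, $\pi_0$ and the maps $\pi_{(k,j)}$. Let
$\tilde V$ be the space of all functions $v:\Z_M^m\to V$, and define
$$
   (\tilde\pi_0v)(\theta)=\pi_0\,v(\theta),\qquad
   (\tilde\pi_kv)(\theta)=\pi_{(k,\theta_k)}\,v(\theta)\quad(1\le k\le m).
$$
The map $\tilde\pi_0$ is onto a space of dimension $DM^m$. The target of
$\tilde\pi_k$ has dimension at most $SDM^{m-1}$.

Let $T_k$ be the shift $(T_kv)(\theta)=v(\theta-\mathbf e_k)$, where $\mathbf e_k$
is the $k$-th unit vector. The same formula defines shifts on the target of
$\tilde\pi_0$, and $\tilde\pi_0T_k=T_k\tilde\pi_0$. The shifts commute with each
other, and $\ker\tilde\pi_k$ is invariant under $T_i$ for every $i\ne k$.

Label the participants $p$ of each part by distinct elements $\alpha_p\in\F$ with
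$\alpha_p^M\ne1$. This is possible as $|\F|\ge2M$. Since $T_k^M$ is the identity,
$T_k-\alpha_p$ is invertible. In the new scheme the secret is $\tilde\pi_0v$, and a
participant $p$ of the $k$-th part receives
$$
   \tilde\pi_k\,(T_k-\alpha_p)^{-1}v.
$$
The complexity is at most $S/M$.

Let $I$ be a set of type $z$, and let $I_k$ be its intersection with the $k$-th
part. Put $Q_k(t)=\prod_{p\in I_k}(t-\alpha_p)$ and $Q=\prod_kQ_k(T_k)$. The
operator $Q$ is invertible, so we may write $v=Qu$. Fix $k$. The operator
$\prod_{i\ne k}Q_i(T_i)$ is invertible and maps $\ker\tilde\pi_k$ onto itself.
Therefore the share of $p\in I_k$ vanishes if and only if
$$
   \tilde\pi_k\,Q_k(T_k)(T_k-\alpha_p)^{-1}u=0.
$$
The polynomials $Q_k(t)/(t-\alpha_p)$, $p\in I_k$, form a basis of the polynomials
of degree less than $z_k$. So all shares of $I_k$ vanish if and only if
$\tilde\pi_kT_k^ju=0$ for $0\le j<z_k$. This means that
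$$
   \pi_{(k,\theta_k+j)}\,u(\theta)=0\qquad\mbox{for all }\theta\mbox{ and all }0\le j<z_k.
$$
Hence the common kernel $\tilde K_I$ of the shares of $I$ satisfies
$$
   \tilde K_I=Q\Big(\bigoplus_\theta K_{W(\theta,z)}\Big),\qquad
   \tilde\pi_0\tilde K_I=Q\Big(\bigoplus_\theta\pi_0K_{W(\theta,z)}\Big).
$$
As $Q$ is invertible on the target of $\tilde\pi_0$ as well, both claims follow.
\end{proof}

\subsection{The general construction}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be an $m$-partite access structure on $n$ participants, and let $\F$
be a finite field of odd characteristic with at least $32mn$ elements. Then
$\Gamma$ is realized by a linear scheme over $\F$ whose secret consists of
$n^{O(m)}$ field elements and whose complexity is at most
$$
   512\,m^3\,n\,(2\log n+6)^{2m+2}.
$$
\end{theorem}
\begin{proof}
Let $h$ be the least power of two with $h\ge\max_kn_k$. Put
$$
   d=2m,\qquad R=2^L=2h,\qquad M=4h.
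$$
Then $R<4n$, so $|\F|\ge4dR\ge2M$. To avoid short windows, each part will be padded
with $h$ dummy participants. Accordingly, call $z\in\NN^m$ \emph{good} if the type
with coordinates $\min\{n_k,\max\{0,z_k-h\}\}$ is qualified. For
$x,x'\in\{0,\dots,R-1\}^m$ let $F(x,x')=1$ if $x+x'+(1,\dots,1)$ is good, and
$F(x,x')=0$ otherwise. The function $F$ is monotone on $\Omega$. It is $0$ at the
least point and $1$ at the greatest one. Let $C$ and $D$ be as in Corollary
\ref{corr:chains}.

We first define a scheme on $m$ cycles of length $M$. Fix
$c\in\{0,h,2h,3h\}^m$, and call the positions $(k,c_k)$ the \emph{markers} of $c$.
On the $k$-th cycle consider the two chains
$$
   (k,c_k-1),\dots,(k,c_k-R+1)\qquad\mbox{and}\qquad
   (k,c_k+1),\dots,(k,c_k+R-1).
$$
Since $M=2R$, they are disjoint and avoid the marker. Write the secret $s\in\F^D$
as a random sum $s_0+s_1+\dots+s_m$. Give $s_k$ to the marker $(k,c_k)$ for
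$k\ge1$, and share $s_0$ among the $2m$ chains by the scheme of Corollary
\ref{corr:chains} for $F$. Do this independently for each of the $4^m$ choices of
$c$, with the same secret $s$. The result is a linear scheme in which the shares
on each cycle have total dimension at most $4^m\cdot2CD$.

Consider a window of size $z$, where $h\le z_k\le2h$ for all $k$. If it misses a
marker of $c$, then it has no information in the sharing that belongs to $c$.
Otherwise it consists of the markers of $c$ and of initial segments of the chains,
whose lengths $x_k$ and $x'_k$ satisfy $x_k+x'_k+1=z_k$. In that sharing it then
recovers $s$ if $z$ is good, and has no information if $z$ is not good. As
$z_k\ge h$ for all $k$, the window contains all markers of at least one $c$. So in
the combined scheme the window recovers the secret if $z$ is good. If $z$ is not
good, then it has no information, because the sharings are independent.

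Apply Lemma \ref{lemma:window}. In the $k$-th part of the resulting scheme keep
$h+n_k$ participants. Declare $h$ of them dummies and identify the others with
$N_k$. Restrict $\tilde V$ to the subspace on which all dummy shares vanish. In the
restricted scheme, the kernel of a set $I\subseteq N_1\cup\dots\cup N_m$ of type
$y$ is the former kernel of $I$ together with all dummies. That set has type
$z=y+(h,\dots,h)$, so $h\le z_k\le2h$, and $z$ is good exactly when $I\in\Gamma$.
Taking $I=\emptyset$ shows that the secret map is still onto. Thus the restricted
scheme realizes $\Gamma$.

Its complexity is at most
$$
   \frac{4^m\cdot2C}{M}=512\,m^3L^2\,(2L+2)^{2m}\,R
     \le512\,m^3\,n\,(2L+2)^{2m+2},
$$
and $L<\log n+2$. The dimension of the secret is
$DM^m<4(2mL)^2R^{4m}(2R)^m=n^{O(m)}$.
\end{proof}

Every step of the construction is explicit linear algebra in dimension
$n^{O(m)}$. Over a prime field of size $O(mn)$, the scheme can therefore be
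computed from the list of qualified types in time $n^{O(m)}$. Sharing and
reconstruction take time $n^{O(m)}$ as well.


\section{Short secrets}\label{sec:short}

Theorem \ref{thm:decomposition} does not depend on the way slices are realized.
For one-bit secrets we replace Lemma \ref{lemma:slice} by the following result on
multi-party conditional disclosure of secrets.

\begin{theorem}[Liu, Vaikuntanathan and Wee \cite{lvw}]\label{thm:cds}
For every $\varphi:\{0,1\}^\beta\to\{0,1\}$ there is a randomized map which turns a
secret bit into messages $\mu_{j,\delta}$, for $1\le j\le\beta$ and
$\delta\in\{0,1\}$, with the following properties. Each message has at most
$\gamma=2^{O(\sqrt\beta\log\beta)}$ bits. For every $u\in\{0,1\}^\beta$, the tuple
$(\mu_{1,u_1},\dots,\mu_{\beta,u_\beta})$ determines the secret if $\varphi(u)=1$,
and its distribution does not depend on the secret if $\varphi(u)=0$.
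\end{theorem}

\begin{theorem}\label{thm:short}
Every $m$-partite access structure on $n$ participants is realized by a scheme, in
general not linear, with a one-bit secret and shares of at most
$$
   n^2\,(\log n+2)^m\;2^{O(\sqrt{m\log n}\,\log(m\log n))}
$$
bits. For fixed $m$ this is $n^{2+o(1)}$.
\end{theorem}
\begin{proof}
Let $d=m$, and let $R=2^L\le2n$ be the least power of two greater than
$\max_kn_k$. Put $\beta=mL$. Let $F(x)=1$ if and only if the type with coordinates
$\min\{x_k,n_k\}$ is qualified. Choose a prime field $\F$ with
$4mR\le|\F|\le8mR$. We first construct a scheme on the chains, using the rectangles
$\X_i\times\Y_i$ of Theorem \ref{thm:decomposition}.

Given the secret bit $s$, choose bits $r_1,\dots,r_T$ uniformly subject to
$$
   \sum_{i:\ x\in\X_i}r_i\equiv s\pmod 2\qquad\mbox{for all }x\in F^{-1}(1).
$$
Suppose $F(y)=0$. By (\ref{eq:tiling}), the indicator vector of $\{i:y\in\Y_i\}$
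solves these equations for $s=1$. Adding it is a bijection between the solutions
for $s=0$ and those for $s=1$. Hence the bits $r_i$ with $y\notin\Y_i$ are jointly
independent of $s$. It is therefore enough to share each $r_i$, with fresh
randomness, so that the points of $\X_i$ recover it and the points of $\Y_i$ have
no information on it.

For a threshold rectangle, Lemmas \ref{lemma:interpolation} a) and
\ref{lemma:scheme} do this with fewer than $mR$ field elements in total.

Consider a slice rectangle at resolution $\ell$. Let $u(x)\in\{0,1\}^\beta$ be the
string of binary digits of $x^\ell$, and let $\varphi$ be the indicator function of
$u(\X_i)$. It vanishes on $u(\Y_i)$. Apply Theorem \ref{thm:cds} to $\varphi$ with
the secret $r_i$. For each $j$ and $\delta$ split $\X_i\cup\Y_i$ into the set $\X'$
of points with $u(x)_j=\delta$ and the set $\Y'$ of the remaining points. We share
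every bit of $\mu_{j,\delta}$ independently, so that the points of $\X'$ recover it
and those of $\Y'$ have no information.
\begin{itemize}
\item If both $\X'$ and $\Y'$ are non-empty, let $\chi(x)=(-1)^{u(x)_j-\delta}$.
This is a function of a single rounded coordinate, and $\chi(x)-\chi(y)=2$ on
$\X'\times\Y'$. Lemmas \ref{lemma:product} and \ref{lemma:scheme} give a scheme with
fewer than $2mR$ field elements in total.
\item If $\X'$ is empty, nothing is distributed.
\item If $\Y'$ is empty, give the bit to all participants. Every point of
$\X_i\cup\Y_i$ contains a participant: two different roundings have the common
weight, so this weight is positive.
\end{itemize}
In this way a point $x\in\X_i\cup\Y_i$ recovers the messages $\mu_{j,u(x)_j}$, and
the distribution of its shares depends only on these messages. So it recovers $r_i$
if $x\in\X_i$, and has no information on $r_i$ if $x\in\Y_i$.

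Altogether the chains receive at most $4mR(L+1)^m\cdot2\beta\gamma\cdot2mR$ field
elements, each of $O(\log n)$ bits. This is within the stated bound. Finally, for
$1\le i\le n_k$ distribute the share of $(k,i)$ among $N_k$, element by element,
using Shamir's $i$-out-of-$n_k$ scheme over $\F$. A set of type $x$ recovers the
shares of the point $x\in\Omega$ and learns nothing else. No participant receives
more than the total size of the shares on the chains.
\end{proof}

No bound of this kind holds for linear schemes. This follows from the usual
counting argument for span programs, see \cite{bgw}.

\begin{proposition}\label{prop:counting}
Fix $m\ge3$. For every large $n$ there is an $m$-partite access structure on $n$
participants for which every linear scheme, over any finite field and with any
secret length, has total share size $\Omega(n^{(m-1)/2})$ bits.
\end{proposition}
\begin{proof}
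Let every part have at least $r=\lfloor n/m\rfloor$ members. At least $r^{m-1}/m$
non-zero points of $\{0,\dots,r\}^m$ have the same coordinate sum. They form an
antichain, and each non-empty subset of it is the set of minimal types of a
different access structure.

Consider a linear scheme with $t$ field elements in all shares together, where
$t\log|\F|\le S$. A set is qualified if and only if its linear forms span the first
coordinate of the secret. These $t+1$ forms lie in a space of dimension at most
$t$, so they can be described by $t(t+1)$ field elements, which is at most
$S(S+1)$ bits. There are at most $2^S$ choices for the field, and at most $2^{S+n}$
for the dimensions of the shares. If all the structures above have such a scheme,
then $S^2+3S+n\ge r^{m-1}/m-1$.
\end{proof}

For these structures a linear scheme of complexity $n^{1+o(1)}$ must have secrets
of at least $n^{(m-5)/2-o(1)}$ bits. So the secret length $n^{O(m)}$ in Theorem
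\ref{thm:main} is optimal for large fixed $m$, up to the constant in the exponent.
Also, for $m\ge8$ and large $n$, their largest share in Theorem \ref{thm:short} is
shorter than the largest share in any linear scheme.


\section{Shannon complexity of some multipartite access structures}\label{sec:lower}

We recall the inequalities that are needed; for $m=2$ they are listed in
\cite[Section 3]{cmp}. Take a polymatroid realizing a multipartite access
structure, normalized so that the secret has rank $1$. Averaging over the
permutations that preserve the parts does not increase its complexity. After that
the rank of a set is a function $f$ of its type. This function is non-decreasing
and vanishes at the origin. By submodularity, the increment of $f$ in any
coordinate direction is non-increasing in every coordinate. Finally, consider
three consecutive types on a line parallel to a coordinate axis. If the first one
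is unqualified and the other two are qualified, then the first increment exceeds
the second by at least $1$.

The next construction combines the ordering of subsets used in \cite{csirmaz} with
the wide steps of \cite[Theorem 4.3]{cmp}. For $m=2$ it is a regular staircase of
height $1$.

\begin{theorem}\label{thm:lower}
For every $m\ge2$ and $n\ge2^{m+1}$ there is an $m$-partite access structure
$\Gamma$ on $n$ participants with
$$
   \kappa(\Gamma)\ge\frac{n^{1-1/m}}{m\,2^m}.
$$
\end{theorem}
\begin{proof}
Let $r=\lfloor(n/2)^{1/m}\rfloor\ge2$. Put $r-1$ participants into each of the
first $m-1$ parts, and all others into the last part. Since
$n\ge2r^m\ge r^m+mr$, we have $n_m\ge r^m+r$. Write types as $(y,x)$, where
$y\in\{0,\dots,r-1\}^{m-1}$ and $0\le x\le n_m$.

List the $r^{m-1}$ possible vectors $y$ as $y^1,y^2,\dots$ in order of
non-increasing coordinate sum. Thus $y^1$ is the greatest one. Declare $(y^a,x)$
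qualified if and only if $x\ge ar$. As $y^b\ge y^a$ implies $b\le a$, this is an
access structure.

Let $f$ be as above, with complexity $\rho$, and put
$\Delta(y,x)=f(y,x+1)-f(y,x)$. For each $a$ we have
$\Delta(y^a,ar-1)\ge\Delta(y^a,ar)+1$. Given $0\le x<r^m$, choose $a$ with
$x<ar\le x+r$. Then
$$
   \Delta(0,x)\ge\Delta(y^a,x)\ge\Delta(y^a,x+r)+1\ge\Delta(y^1,x+r)+1.
$$
Summing over these $x$ gives
$$
   f(0,r^m)\ge f(y^1,r^m+r)-f(y^1,r)+r^m.
$$
As $f$ is non-decreasing, $f(y^1,r)\ge r^m$. A set of type $(y^1,r)$ has at most
$mr$ members, so $f(y^1,r)\le mr\rho$. Hence $\rho\ge r^{m-1}/m$, and the claim
follows from $r\ge\frac12(n/2)^{1/m}$.
\end{proof}

\begin{corollary}
Consider the maxima of $\kappa$, $\sigma$ and $\lambda$ over all $m$-partite access
structures on $n$ participants.
\begin{itemize}
\item[\upshape a)] For fixed $m$, each of them is $\Omega(n^{1-1/m})$ and
$O(n\log^{2m+2}n)$.
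\item[\upshape b)] If $m\to\infty$ and $m=o(\log n/\log\log n)$, then each of them
is $n^{1+o(1)}$.
\end{itemize}
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:main} and \ref{thm:lower} with
$\kappa\le\sigma\le\lambda$. In case b) the factors $n^{1/m}$, $m2^m$ and
$m^3(2\log n+6)^{2m+2}$ are all $n^{o(1)}$.
\end{proof}

Several questions are left open by these results. For fixed $m$ they place the
worst-case exponent between $1-1/m$ and $1$ without determining it. In particular,
they do not answer the question in \cite{cmp} whether bipartite structures can have
Shannon complexity linear in $n$. It would be interesting to know whether the
factor $(\log n)^{O(m)}$ in (\ref{eq:main}) can be replaced by $2^{O(m)}$, even at
the price of a larger fixed power of $n$. That would give polynomial complexity for
$O(\log n)$ parts. Finally, Lemma \ref{lemma:window} needs both linearity and long
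secrets, and we do not know whether shares of $n^{1+o(1)}$ bits suffice for a
one-bit secret when $m$ is fixed.

\end{document}
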